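\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ind}{\mathbf{1}}

\title{Randomized Dynamic Programming at the Monte Carlo Rate\\ via Empirical Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rust showed in 1997 that a random grid solves Markov decision processes with continuous states and finitely many actions at a rate that does not depend on the dimension. His method costs order $\eps^{-4}$ for accuracy $\eps$, whereas a single integral costs only $\eps^{-2}$. Nested multilevel methods approach $\eps^{-2}$, but with constants exponential in the horizon. We close this gap for bounded transition densities. We view a Bellman backup as an off-policy evaluation problem and solve it by empirical likelihood, combining self-normalization with doubly robust control variates. With action set $\cA$, horizon $T$, and densities bounded by $K$, the resulting algorithm computes the optimal value in $\tO(|\cA|K^2T^{9/2}/\eps^2)$ operations. It then acts $\eps$-optimally at a cost of $\tO(|\cA|KT^3/\eps^2)$ per decision. Our lower bounds show that, up to logarithms, the first cost is optimal in $\eps$, $K$, and $|\cA|$, and the second in all four parameters. In particular, the exponent of $1/\eps$ drops from four to two for every discount factor.
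\end{abstract}

\section{Introduction}

Dynamic programming with a continuous state and a discrete action underlies dynamic discrete choice models in economics \cite{rust} and the pricing of Bermudan options \cite{bg}. In these applications the model is known. The difficulty is computational: every Bellman backup is an integral of a function that is itself defined by integrals.

Three families of methods come with general guarantees. \emph{Deterministic grids} discretize the state space. For Lipschitz models their cost is necessarily exponential in the dimension \cite{ct}.

\emph{Random grids} \cite{rust}, and the closely related stochastic meshes \cite{bg,bks}, draw one sample of states and reweight it by the transition density for each backup. About $\eps^{-2}$ points give accuracy $\eps$ in any dimension. Each point is then backed up against all the others, so the cost is of order $\eps^{-4}$. Integration alone forces only the exponent two, uniformly in the dimension \cite{novak}. The constants grow with the concentration of the densities, which Bray \cite{bray} showed to be a serious restriction in high dimension. The dependence on the density bound therefore matters as well.

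\emph{Nested simulation} draws new successors at every state it visits \cite{kmn}. It needs only a simulator. Its multilevel versions reach any exponent above two for a fixed horizon, with constants exponential in that horizon \cite{sw}. For discounted problems they give an exponent that depends on the discount factor \cite{bjkk,mrz}.

To our knowledge, it has remained open whether the exponent two can be attained at a cost polynomial in the horizon, or for every discount factor. We show that it can; see Table~\ref{tab:comparison}. Our backup uses the same kind of objective as the work of Kallus and Uehara \cite{ku} on off-policy evaluation (OPE). They place self-normalized importance sampling (SNIS) and doubly robust (DR) estimation in one family of control variates, and use empirical likelihood to obtain the benefits of both in a bounded estimator. This is relevant because Rust's backup is exactly SNIS. We (1) regard the decision of how accurately to compute a value as an action, which makes a backup a multi-step OPE problem whose control variates are cheaper versions of the value function, and (2) use the empirical likelihood objective to obtain a bounded lower estimate that adapts to the variance. We call the result the \emph{empirical likelihood mesh} (ELM).

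\begin{table}[t]
\centering
\caption{Guarantees for computing the optimal value, ignoring logarithms. ELM is the method of this paper, $d$ is the dimension, $\gamma$ the discount factor, and $\eta>0$ is arbitrary.}
\label{tab:comparison}
\begin{tabular}{lccc}
\toprule
& Exponent of $1/\eps$ & Polynomial in horizon & Uses densities\\
\midrule
Deterministic grid \cite{ct} & grows with $d$ & \checkmark & \checkmark\\
Random grid \cite{rust} & $4$ & \checkmark & \checkmark\\
Nested, fixed horizon \cite{sw} & $2+\eta$ & & \\
Nested, discounted \cite{bjkk} & depends on $\gamma$ & & \\
ELM & $2$ & \checkmark & \checkmark\\
\bottomrule
\end{tabular}
\end{table}

\section{Markov Decision Processes and Randomized Dynamic Programming}

Let $(\cX,\mu)$ be a probability space of states, $\cA$ a finite set of actions, and $T\ge1$ a horizon. At time $t\in\{0,\dots,T-1\}$, action $a$ in state $x$ earns $r_t(x,a)$, and the next state has density $p_t(\cdot|x,a)$ with respect to $\mu$. All functions are jointly measurable. We assume no continuity, margin, or mixing condition.

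\begin{assumption}\label{as:main}
(a1) $0\le r_t(x,a)\le1$, (a2) $p_t(y|x,a)\le K$ for a known $K\ge1$.
\end{assumption}

Write $P_tf(x,a)=\int f(y)p_t(y|x,a)\mu(dy)$. The optimal values are given by
\[
V_T^*=0,\qquad Q_t^*=r_t+P_tV^*_{t+1},\qquad V_t^*(x)=\max_aQ_t^*(x,a).
\]
We let $\pi^*$ be a deterministic optimal policy and $V_t^\pi$ the value of a policy $\pi$. In the \emph{discounted model}, $r$ and $p$ do not depend on $t$, the horizon is infinite, and rewards are discounted by $\gamma<1$. There we write $V^*$ for the optimal value and $H=1/(1-\gamma)$.

A \emph{query} returns one value $r_t(x,a)$ or $p_t(y|x,a)$ at arguments of the algorithm's choice. An \emph{operation} is a query, a draw from $\mu$, a coin toss, or an elementary real computation. Costs are expectations over the algorithm's randomness, in the worst case over models satisfying Assumption~\ref{as:main}. Our upper bounds count all operations, and our lower bounds count only queries. The notation $\tO$ hides polylogarithmic factors.

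\begin{definition}[Value problem]
Given $x_0$, output a number within $\eps$ of $V_0^*(x_0)$ with probability at least $3/4$.
\end{definition}

\begin{definition}[Control problem]
After a preprocessing phase, play an episode from $x_0$ with expected return at least $V_0^*(x_0)-\eps$. Further queries may be made during the episode.
\end{definition}

\subsection{Existing Algorithms and Tools}

\textbf{Random grids:} Rust \cite{rust} draws $y_1,\dots,y_n$ from $\mu$ and replaces $P_tV(x,a)$ by
\begin{equation}\label{eq:rust}
\frac{\sum_ip_t(y_i|x,a)V(y_i)}{\sum_ip_t(y_i|x,a)}.
\end{equation}
The normalization keeps the discounted Bellman operator a contraction. Applying \eqref{eq:rust} at every grid point takes $|\cA|n^2$ queries. Rust works with Lipschitz models on $[0,1]^d$ and measures error in expected supremum norm. Corollary~\ref{cor:disc} covers that criterion. His constants involve a Lipschitz constant of the density, whereas ours involve its supremum.

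\textbf{Multilevel methods:} Telescoping over approximations of increasing cost is due to Heinrich \cite{heinrich}, for linear integral equations, and Giles \cite{giles}. We use the randomized form of McLeish \cite{mcleish} and Rhee and Glynn \cite{rg}. Multilevel ideas have been combined with meshes for optimal stopping under a margin condition \cite{bdn}.

\textbf{Finite state spaces:} Bounding the sum of one-step variances along a trajectory \cite{amk}, and maintaining underestimates of the value \cite{swwyy}, give sharp results for finite models. Those costs grow with the number of states, but both devices appear in our proof.

\section{Empirical Likelihood for a Single Backup}

We begin with one integral. Fix $(t,x,a)$ and let $w=p_t(y|x,a)$ for $y\sim\mu$. Suppose we have functions
\[
0\le v_0\le v_1\le\dots\le v_L\le T,
\]
where evaluating $v_k$ costs about $4^k$ times as much as evaluating $v_0$. The target is $\beta^*=P_tv_L(x,a)$. The sample must not depend on $(x,a)$, because all backups will share it.

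\subsection{A Backup as Off-Policy Evaluation}

Consider an episode that draws $y$, computes $v_0(y)$, and then repeatedly decides whether to compute the next $v_k(y)$. The evaluation policy draws $y$ from $p_t(\cdot|x,a)$ and always continues, so its mean final output is $\beta^*$. The behavior policy draws $y$ from $\mu$ and continues with probability $1/4$. Its last level $J\in\{0,\dots,L\}$ is independent of $y$, with $\Prob(J\ge k)=4^{-k}$. The cumulative importance ratios are $\omega_k=w4^k\ind\{J\ge k\}$, and we set $\omega_{-1}=1$.

For a constant $m_0$ and bounded functions $m_1,\dots,m_L$ of $y$, the estimating function
\begin{equation}\label{eq:family}
g(\beta)=\omega_Lv_L(y)-\beta-\sum_{k=0}^L(\omega_k-\omega_{k-1})m_k
\end{equation}
has mean $\beta^*-\beta$. The sum is the sequential control variate of \cite{jl,ku}. Taking every $m_k=\beta$ gives SNIS, which is \eqref{eq:rust} when $L=0$. Taking $m_k=v_{k-1}(y)$, with $v_{-1}=0$, gives DR. We use $m_0=\beta$ together with $m_k=v_{k-1}(y)$ for $k\ge1$. Summation by parts gives
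\begin{equation}\label{eq:U}
g(\beta)=w(U-\beta),\qquad U=\sum_{k=0}^J4^k\{v_k(y)-v_{k-1}(y)\}.
\end{equation}
The pseudo-outcome $U$ is the coupled-sum estimator of \cite{mcleish,rg}. It does not involve $(x,a)$.

\begin{lemma}\label{lem:U}
We have $U\ge0$, $\E[U|y]=v_L(y)$, and
$\mathrm{var}[U|y]=3\sum_{k=0}^{L-1}4^k\{v_L(y)-v_k(y)\}^2$.
\end{lemma}

\subsection{Boundedness, One-Sidedness, and Efficiency}

Since $U$ can be of order $4^LT$, solving $\sum_ig_i(\beta)=0$ would give up the boundedness of \eqref{eq:rust}. We use the dual empirical likelihood objective \cite{owen,ku} instead. Fix an integer $N\ge8$ and $\kappa>0$. Given independent copies $(w_i,U_i)_{i\le n}$, define
\begin{align}
\ell(\beta)&=\max_{\lambda\in\Lambda}\sum_{i=1}^n\log\Big\{1+\frac{\lambda}{K}w_i(U_i-\beta)\Big\},
\qquad \Lambda=\Big\{\frac{2^{-j}}{4T}:0\le j\le\lceil\log_2N\rceil\Big\},\notag\\
\hat\beta&=\max\big\{\beta\in\{0,T/N,2T/N,\dots,T\}:\ell(\beta)>\kappa\big\},\label{eq:el}
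\end{align}
with $\hat\beta=0$ if the set is empty. Every argument of the logarithm is at least $3/4$, and $\ell$ is nonincreasing. Bisection therefore finds $\hat\beta$ in $O(n\log^2N)$ operations.

\begin{theorem}\label{thm:one}
Let $s^2=\E[w(U-\beta^*)^2]$, $h\ge1/N$, and $n\ge K\kappa/h$. Then $\hat\beta\in[0,T]$, and with probability at least $1-Ne^{-\kappa}$,
\[
0\le\beta^*-\hat\beta\le12s\sqrt h+17Th.
\]
\end{theorem}

The DR terms let most sample points stop at a cheap level. The SNIS term makes $s^2$ a centered moment, which can be summed over time. The logarithm removes the range of $U$ from the bound and adapts to the unknown $s$.

\begin{remark}[Comparison to EMP]
The EMP estimator of \cite{ku} optimizes the same kind of objective over all control variate coefficients and has an asymptotic efficiency guarantee. Here a good direction in \eqref{eq:family} is known, but we need a one-sided finite-sample bound. We therefore optimize only the scale and invert the objective in $\beta$. Such inversions are used for confidence bounds in \cite{klm,wwrkm}, and the proof of Theorem~\ref{thm:one} is an exponential moment argument in the manner of Catoni \cite{catoni}.
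\end{remark}

\section{Empirical Likelihood for Dynamic Programming}

We now close the recursion. Applying \eqref{eq:el} to longer and longer initial segments of one stored sample produces the increasing functions needed at the preceding time.

\subsection{The ELM Algorithm}

Given $\eps\in(0,T]$ and $\delta\in(0,1)$, set
\begin{equation}\label{eq:par}
\begin{gathered}
L=\lceil\log_4(3T^{5/2}/\eps^2)\rceil,\qquad B=4000L\lceil\sqrt T\rceil,\qquad N=B4^L,\\
\kappa=\log(2|\cA|KN^4/\delta),\qquad n_k=4^k\lceil BK\kappa\rceil.
\end{gathered}
\end{equation}
Let $v_{T,k}=0$ for $0\le k\le L$. For $t=T-1,\dots,0$, proceed as follows.
\begin{enumerate}
\item Draw new independent pairs $(y_{t,i},J_{t,i})_{i\le n_L}$ from the behavior policy. Compute $U_{t,i}$ from \eqref{eq:U} with the functions $v_{t+1,k}$, and store the table $(y_{t,i},U_{t,i})_{i\le n_L}$.
\item For any $(x,a)$, let $\hat\beta_{t,k}(x,a)$ be \eqref{eq:el} applied to $(p_t(y_{t,i}|x,a),U_{t,i})_{i\le n_k}$. Define
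\[
q_{t,k}(x,a)=\min\{T-t,\ r_t(x,a)+\hat\beta_{t,k}(x,a)\},\qquad
v_{t,k}(x)=\max_{a\in\cA}\max_{j\le k}q_{t,j}(x,a).
\]
\end{enumerate}
The value estimate is $\hat V_t=v_{t,L}$, and $\hat\pi_t(x)$ is the first action attaining the maximum in $v_{t,L}(x)$.

Step 2 only defines functions, which are evaluated on demand. Evaluating $v_{t,k}(x)$ reads the table of time $t$ and never calls $v_{t+1,j}$. For this reason costs add over time, whereas in nested simulation they multiply.

\begin{theorem}\label{thm:main}
For each $x_0$, with probability at least $1-\delta$,
\[
|\hat V_0(x_0)-V_0^*(x_0)|\le\eps\qquad\text{and}\qquad V_0^{\hat\pi}(x_0)\ge V_0^*(x_0)-\eps.
\]
Building all tables takes $O(\kappa^2L^3|\cA|K^2T^{9/2}/\eps^2)$ queries in expectation. One evaluation of $\hat V_t$ or $\hat\pi_t$ takes $O(\kappa L|\cA|KT^3/\eps^2)$ queries. The numbers of operations are larger by a factor $O(\log^2N)$.
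\end{theorem}

Running ELM with $(\eps/2,\eps/(2T))$ in place of $(\eps,\delta)$ solves the control problem. The main difficulty in the proof is feedback: errors at time $t+1$ become variance at time $t$ through Lemma~\ref{lem:U}. One-sidedness lets us charge this variance to quantities along the optimal trajectory, where it sums to $O(T^2)$.

\subsection{ELM for Discounted Problems}

Truncating the horizon gives the result for the discounted model.

\begin{corollary}\label{cor:disc}
In the discounted model, let $\eps\in(0,H]$.
\begin{enumerate}
\item[(a)] The value problem can be solved in $\tO(|\cA|K^2H^{9/2}/\eps^2)$ operations.
\item[(b)] Suppose $\cX=[0,1]^d$ and $|V^*(x)-V^*(x')|\le C_V\|x-x'\|_\infty$ for a known $C_V>0$. Then $\tO(d^2|\cA|K^2H^{9/2}/\eps^2)$ operations produce a function $\bar V$ with $\E\|\bar V-V^*\|_\infty\le\eps$. Each evaluation of $\bar V$ takes $\tO(d|\cA|KH^3/\eps^2)$ operations. The dependence on $C_V$ is polylogarithmic.
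\end{enumerate}
\end{corollary}

\section{Lower Bounds}

The following bounds hold for all adaptive randomized algorithms, even when $r_t$ and $p_t$ do not depend on $t$.

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ such that the following holds on $\cX=[0,1)$ with Lebesgue measure, whenever $|\cA|\ge2$, $K\ge8$, $T\ge2\log_2K$, and $0<\eps\le T/3000$.
\begin{enumerate}
\item[(a)] The value problem requires $c|\cA|K^2T^3/\eps^2$ queries. The same holds in the discounted model, with $H$ in place of $T$ throughout.
\item[(b)] An algorithm for the control problem, with any finite preprocessing cost, requires $c|\cA|KT^4/\eps^2$ queries during the episode.
\end{enumerate}
\end{theorem}

Part (a) matches Theorem~\ref{thm:main} in $\eps$, $K$, and $|\cA|$. One factor $K$ counts the regions that a policy can reach, and the other is the cost of finding where a density is positive. An episode has $T$ decisions, so part (b) matches the cost per decision in all four parameters.

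\section{Conclusion and Discussion}

With finitely many actions and bounded transition densities, dynamic programming has the same exponent in $1/\eps$ as Monte Carlo integration, at a cost polynomial in the horizon. The improvement comes from replacing the SNIS backup of the random grid by an empirical likelihood backup with control variates.

We have not determined the horizon exponent of the value problem, for which our bounds give $3$ and $9/2$. Our hard instances are discontinuous, so they do not rule out faster rates for smooth models in a fixed dimension. The constants in \eqref{eq:par} were chosen to simplify the proof, and we have not tested ELM numerically.

\newpage
\appendix

\begin{table}[h]
\centering
\caption{Notation used in the proof of Theorem~\ref{thm:main}}
\label{tab:notation}
\begin{tabular}{l|l}
$\tilde Q_t=r_t+P_t\hat V_{t+1}$ & Exact backup of the estimate\\
$\sigma_t^2=P_t(\hat V_{t+1}^2)-(P_t\hat V_{t+1})^2$ & Variance due to the next state\\
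$\nu_t=3\sum_{k<L}4^k(\hat V_t-v_{t,k})^2$ & Variance due to the random level\\
$s_t^2=\sigma_t^2+P_t\nu_{t+1}$ & Total variance of a backup\\
$e_{t,k}=12s_t/(2^k\sqrt B)+17T/(4^kB)$ & Error bound at level $k$
\end{tabular}
\end{table}

\section{Proofs of the Upper Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:U}]
Every term of $U$ is nonnegative. The variables $M_k=4^k\ind\{J\ge k\}$ form a martingale independent of $y$, with $M_0=1$ and $\E[M_k^2]=4^k$. Moreover,
\[
U-v_L=\sum_{k=1}^L(M_k-1)(v_k-v_{k-1})=\sum_{j=1}^L(M_j-M_{j-1})(v_L-v_{j-1}).
\]
The increments $M_j-M_{j-1}$ are centered and orthogonal, with variance $3\cdot4^{j-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
We use $0\le w\le K$, $\E[w]=1$, $U\ge0$, and $\E[wU]=\beta^*\in[0,T]$.

\textbf{One-sidedness.} For each $\lambda\in\Lambda$, the product $\prod_i\{1+\lambda g_i(\beta^*)/K\}$ is positive with mean one. Markov's inequality gives $\Prob(\ell(\beta^*)>\kappa)\le|\Lambda|e^{-\kappa}$. Outside this event $\hat\beta\le\beta^*$, because $\ell$ is nonincreasing.

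\textbf{Efficiency.} Let $\Delta_0=12s\sqrt h+16Th$. If $\beta^*\le\Delta_0+Th$, the bound follows from $\hat\beta\ge0$. Otherwise let $\beta$ be the largest multiple of $T/N$ not exceeding $\beta^*-\Delta_0$, and put $\Delta=\beta^*-\beta$. Then $\Delta_0\le\Delta\le\Delta_0+Th$ and $\Delta\le T$.

Let $\lambda$ be the largest element of $\Lambda$ with $\lambda s\le\sqrt h$. One exists because $s\sqrt h\le T$ and $\min\Lambda\le1/(4TN)\le h/T$. Either $\lambda=1/(4T)$ or $2\lambda s>\sqrt h$, so $1/\lambda\le4T+2s/\sqrt h$. Hence
\begin{equation}\label{eq:lam}
4\lambda s^2+4h/\lambda\le\Delta_0\le\Delta.
\end{equation}

For $g=w(U-\beta)$ we have $\E[g]=\Delta$ and $\E[g^2]\le K\E[w(U-\beta)^2]=K(s^2+\Delta^2)$. Since $(1+z)^{-1}\le1-z+2z^2$ for $z\ge-1/2$,
\[
\E\Big[\frac1{1+\lambda g/K}\Big]
\le1-\frac{\lambda\Delta-2\lambda^2(s^2+\Delta^2)}K
\le1-\frac{\lambda\Delta/2-2\lambda^2s^2}K
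\le e^{-2h/K}.
\]
The second inequality uses $\lambda\Delta\le1/4$, and the third uses \eqref{eq:lam}. Thus $\prod_i(1+\lambda g_i/K)^{-1}$ has mean at most $e^{-2\kappa}$. With probability at least $1-e^{-\kappa}$ it is below $e^{-\kappa}$, and then $\ell(\beta)>\kappa$ and $\hat\beta\ge\beta$. A union bound and $|\Lambda|+1\le N$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the notation of Table~\ref{tab:notation}. By \eqref{eq:par} and $\eps\le T$,
\begin{equation}\label{eq:sizes}
L\ge1,\qquad B\ge4000\max\{L,\sqrt T\},\qquad 10^4T\le10^4T^3/\eps^2\le N\le10^5LT^3/\eps^2.
\end{equation}
By construction $0\le v_{t,0}\le\dots\le v_{t,L}\le T-t$. Consequently $0\le\tilde Q_t\le T-t$, $\nu_t\le4^LT^2$, and $\nu_T=0$.

\textbf{Step 1: a good event.} Let $\cB_t$ be the set of states $x$ at which
\begin{equation}\label{eq:good}
\tilde Q_t(x,a)-e_{t,k}(x,a)\le q_{t,k}(x,a)\le\tilde Q_t(x,a)
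\end{equation}
fails for some $a$ and $k$, and let $\cB_T=\emptyset$. Fix $(x,a,k)$ and condition on the tables of times after $t$. Theorem~\ref{thm:one} applies with $h=1/(4^kB)$. By Lemma~\ref{lem:U}, its $\beta^*$ is $P_t\hat V_{t+1}(x,a)$ and its $s^2$ is $s_t^2(x,a)$. When its conclusion holds, the truncation at $T-t$ has no effect and \eqref{eq:good} holds. So for each fixed $x$,
\[
\Prob(x\in\cB_t)\le|\cA|(L+1)Ne^{-\kappa}\le\frac{\delta}{2KN^2}.
\]
By Fubini's theorem, Markov's inequality, and $T\le N$, the event
\[
x_0\notin\cB_0,\qquad K\sum_t\mu(\cB_t)\le1/N
\]
has probability at least $1-\delta$.

In Steps 2--6 we fix tables in this event, and $\E^\pi$ averages only over a trajectory of $\pi$ from $x_0$. By (a2), for every policy $\pi$, including one that depends on the tables,
\begin{equation}\label{eq:bad}
P_t\ind_{\cB_{t+1}}\le1/N,\qquad\sum_t\E^\pi[\ind_{\cB_t}(x_t)]\le1/N.
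\end{equation}

\textbf{Step 2: a crude variance bound.} We show by backward induction that $s_t\le T$ everywhere and
\begin{equation}\label{eq:crude}
\hat V_t(x)-v_{t,k}(x)\le c_k:=\frac{13T}{2^k\sqrt B}\qquad(x\notin\cB_t).
\end{equation}
Inequality \eqref{eq:crude} is trivial at time $T$. If it holds at time $t+1$, then $\nu_{t+1}\le507LT^2/B$ outside $\cB_{t+1}$. By \eqref{eq:sizes} and \eqref{eq:bad},
\[
s_t^2\le T^2/4+507LT^2/B+4^LT^2/N\le T^2.
\]
For $x\notin\cB_t$ and $a=\hat\pi_t(x)$, \eqref{eq:good} gives
\begin{equation}\label{eq:pess}
\hat V_t(x)\le\tilde Q_t(x,a),\qquad v_{t,k}(x)\ge\tilde Q_t(x,a)-e_{t,k}(x,a).
\end{equation}
Since $s_t\le T$ and $\sqrt B\ge17$, we have $e_{t,k}\le c_k$. This proves \eqref{eq:crude} at time $t$.

\textbf{Step 3: residuals.} For every policy, telescoping gives
\begin{equation}\label{eq:tel}
\hat V_0(x_0)-V_0^\pi(x_0)=\sum_{t=0}^{T-1}\E^\pi[\hat V_t(x_t)-\tilde Q_t(x_t,a_t)].
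\end{equation}
Each integrand lies in $[-T,T]$. Taking $\pi=\hat\pi$ and using \eqref{eq:bad} and \eqref{eq:pess},
\begin{equation}\label{eq:upper}
\hat V_0(x_0)\le V_0^{\hat\pi}(x_0)+T/N\le V_0^*(x_0)+T/N.
\end{equation}
Write $\E^*=\E^{\pi^*}$ and $\rho_t(x)=\hat V_t(x)-\tilde Q_t(x,\pi_t^*(x))$, with positive and negative parts $\rho_t^\pm$. Define
\[
G_\pm=\sum_{t=0}^{T-1}\E^*[\rho_t^\pm(x_t)],\qquad
S=\sum_{t=0}^{T-1}\E^*[s_t^2(x_t,a_t)],\qquad
\Gamma=\sqrt{T/N}\,(12\sqrt S+T).
\]
By \eqref{eq:tel}, $G_+-G_-=\hat V_0(x_0)-V_0^*(x_0)$, which is at most $T/N$ by \eqref{eq:upper}. Outside $\cB_t$, \eqref{eq:good} gives $\rho_t^-(x)\le e_{t,L}(x,\pi_t^*(x))$. The Cauchy--Schwarz inequality and \eqref{eq:bad} then give
\[
G_-\le12\sqrt{TS/N}+17T^2/N+T/N.
\]
Since $19\sqrt{T/N}\le1$, we conclude that
\begin{equation}\label{eq:G}
G_+\le G_-+T/N\le\Gamma.
\end{equation}

\textbf{Step 4: variance due to the next state.} Along the optimal trajectory,
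$\hat V_t-P_t\hat V_{t+1}=r_t+\rho_t\le1+\rho_t^+$ and $0\le\hat V_t+P_t\hat V_{t+1}\le2T$. Shifting the time index and using $\hat V_T=0$,
\begin{equation}\label{eq:sig}
\sum_t\E^*[\sigma_t^2(x_t,a_t)]
\le\sum_t\E^*\big[\hat V_t(x_t)^2-\{P_t\hat V_{t+1}(x_t,a_t)\}^2\big]
\le2T^2+2TG_+.
\end{equation}

\textbf{Step 5: variance due to the random level.} Let $x\notin\cB_t$, and evaluate $e_{t,k}$ and $s_t$ at $(x,\pi_t^*(x))$. By \eqref{eq:good}, $\hat V_t(x)-v_{t,k}(x)\le\rho_t^+(x)+e_{t,k}$. Together with \eqref{eq:crude}, this gives
\[
0\le\hat V_t(x)-v_{t,k}(x)\le\min\{\rho_t^+(x),c_k\}+e_{t,k}.
\]
The square of the right side is at most $2c_k\rho_t^+(x)+2e_{t,k}^2$. We also have
\[
\sum_{k<L}4^kc_k\le\frac{13T\sqrt N}B,\qquad
4^ke_{t,k}^2\le\frac{288s_t^2}B+\frac{578T^2}{4^kB^2}.
\]
Therefore
\begin{equation}\label{eq:nu}
\nu_t(x)\le\frac{78T\sqrt N}B\rho_t^+(x)+\frac{1728L}Bs_t^2+\frac{4624T^2}{B^2}.
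\end{equation}

\textbf{Step 6: closing the recursion.} By definition,
$S=\sum_{t=0}^{T-1}\E^*[\sigma_t^2(x_t,a_t)]+\sum_{t=1}^{T-1}\E^*[\nu_t(x_t)]$.
By \eqref{eq:bad}, states in the sets $\cB_t$ contribute at most $4^LT^2/N=T^2/B$ to the second sum. Combining \eqref{eq:G}, \eqref{eq:sig}, and \eqref{eq:nu},
\[
S\le2T^2+\Big(2T+\frac{78T\sqrt N}B\Big)\Gamma+\frac{1728L}BS+\frac{4624T^3}{B^2}+\frac{T^2}B.
\]
By \eqref{eq:sizes}, $(2+78\sqrt N/B)\sqrt{T/N}\le0.04$, $1728L/B\le0.432$, and the last two terms total at most $0.001T^2$. Using $T\sqrt S\le T^2+S/4$,
\[
S\le2.05T^2+0.48T\sqrt S+0.432S\le2.53T^2+0.552S.
\]
Step 2 shows that $S$ is finite, so $S\le9T^2$. Hence $\Gamma\le37\sqrt{T^3/N}\le\eps$. Since $V_0^*(x_0)-\hat V_0(x_0)\le G_-$, inequalities \eqref{eq:upper} and \eqref{eq:G} give
\[
|\hat V_0(x_0)-V_0^*(x_0)|\le\Gamma,\qquad
V_0^*(x_0)-V_0^{\hat\pi}(x_0)\le G_-+T/N\le\Gamma.
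\]

\textbf{Step 7: cost.} Computing $v_{t,0}(x),\dots,v_{t,k}(x)$ takes $|\cA|(n_k+1)$ queries and $O(|\cA|n_k\log^2N)$ operations. One table entry thus takes at most
\[
\sum_{k=0}^L4^{-k}|\cA|(n_k+1)\le2(L+1)|\cA|n_0
\]
queries in expectation, and there are $Tn_L$ entries. The stated costs follow from $n_0=O(\kappa LK\sqrt T)$ and $n_L=O(\kappa LKT^3/\eps^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:disc}]
Take $T=\lceil H\log(4H/\eps)\rceil$ and $r_t=\gamma^tr$, so that $\|V_0^*-V^*\|_\infty\le\gamma^TH\le\eps/4$. Apply Theorem~\ref{thm:main} with accuracy $\eps/4$. With $\delta=1/4$ this proves (a).

For (b), take a regular grid of $R\le(1+2C_V/\eps)^d$ points such that every $x$ is within $\eps/(4C_V)$ of a grid point $[x]$. Use $\delta=\eps/(4HR)$ and set $\bar V(x)=\min\{H,\hat V_0([x])\}$. The grid is never enumerated. The tables do not depend on the initial state, so a union bound gives $\|\bar V-V^*\|_\infty\le3\eps/4$ with probability at least $1-\eps/(4H)$. The error never exceeds $H$, so its mean is at most $\eps$. Finally, $\kappa=\tO(d)$.
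\end{proof}

\section{Proofs of the Lower Bounds}

The constructions hide the biased coins of bandit lower bounds \cite{mt,amk} in the support of a density, so that exact density values reveal little.

Split $[0,1)$ into $\cX_0=[0,\frac12)$, $\cX_+=[\frac12,\frac34)$, and $\cX_-=[\frac34,1)$, with rewards $\frac12$, $1$, and $0$. From $\cX_\pm$ the next state is uniform on $\cX_\pm$, which has density $4$. Set
\[
m=\lfloor KT/4\rfloor\ge KT/8,\qquad\theta=1500\eps/T\le1/2.
\]
For a large integer $M$, cut each of $\cX_\pm$ into $mM$ equal cells, indexed by $(i,u)$ with $i\le M$ and $u\le m$.

A \emph{gamble} is a list $(z_i,u_i)_{i\le M}$ of signs and positions. Its \emph{support} is the union over $i$ of the cell $(i,u_i)$ of $\cX_{z_i}$, and its \emph{bias} is $\bar z=M^{-1}\sum_iz_i$. An action that plays the gamble moves, with probability $1/T$, to a uniform point of the support. Otherwise it moves within $\cX_0$ in a way specified below. The support has measure $1/(4m)$, so the density on it is $4m/T\le K$.

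In a \emph{random gamble with parameter $\vartheta$}, all entries are independent, each $u_i$ is uniform, and $\E[z_i]=\vartheta$. We use finitely many independent random gambles. We choose $M$ last, so large that the event
\[
\mathcal C=\{\text{every bias is within $\theta/4$ of its parameter}\}
\]
has probability at least $1-1/120$.

A \emph{probe} $(\alpha,i,u)$ returns the sign $z_i$ of gamble $\alpha$ if its position $u_i$ equals $u$, which we call a hit. Otherwise it returns a blank. In the models below, every query can be answered with at most one probe, so we may let the algorithm make probes instead.

\begin{lemma}\label{lem:kl}
Let $\Prob_0$ be the law of a procedure's transcript when all gambles have parameter $0$. Let $\Prob_\alpha$ be its law when gamble $\alpha$ alone has parameter $\theta$. If the procedure makes at most $C$ probes in expectation under $\Prob_0$, then
\[
\sum_\alpha\mathrm{KL}(\Prob_0\|\Prob_\alpha)\le4\theta^2C/m.
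\]
\end{lemma}

\begin{proof}
We may assume that no probe is repeated and that no pair $(\alpha,i)$ is probed after its hit. Transcripts then have bounded length. Given the past, a probe of a pair that has had $j$ earlier probes is a hit with probability $1/(m-j)$, under each of the laws. A hit reveals an independent sign. By the chain rule, $\mathrm{KL}(\Prob_0\|\Prob_\alpha)$ is the expected number of hits on $\alpha$ under $\Prob_0$, multiplied by $-\frac12\log(1-\theta^2)\le\theta^2$.

Probes with $j<m/2$ produce at most $2C/m$ hits in expectation. Every other hit is preceded by at least $m/2$ probes of its own pair, so these also number at most $2C/m$ in expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Part (a).} Let $D=\lfloor\log_2(K/4)\rfloor\le T/2$. Divide $\cX_0$ equally among the $2^{D+1}-1$ nodes of a complete binary tree of depth $D$. Each node has measure at least $1/K$. The state $x_0$ lies in the root. At an internal node, the first action moves to a uniform point of the left child, and the other actions to a uniform point of the right child. Each pair of a leaf and an action plays its own gamble, and otherwise moves to a uniform point of the same leaf. Assumption~\ref{as:main} holds, and there are $2^D|\cA|\ge K|\cA|/8$ gambles.

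The law of the time of leaving $\cX_0$ does not depend on the policy, so it is optimal always to play the gamble with the largest bias. Thus
\[
V_0^*(x_0)=\frac T2+b\max_\alpha\bar z_\alpha,\qquad
b=\frac12\sum_{j=0}^{T-D-1}\{1-(1-1/T)^j\}\ge\frac T{48}.
\]
Here we used $1-(1-1/T)^j\ge j/(2T)$ for $j\le T$, together with $T-D\ge T/2$ and $T-D-1\ge T/3$.

On $\mathcal C$, the value is at most $T/2+b\theta/4$ when all parameters are $0$. It is at least $T/2+3b\theta/4$ when one parameter is $\theta$. Since $b\theta/4>\eps$, comparing the output of a correct algorithm with $T/2+b\theta/2$ distinguishes the two cases, with each error probability at most $1/4+1/120$. The total variation distance between $\Prob_0$ and each $\Prob_\alpha$ is therefore at least $1/4$. Pinsker's inequality gives $\mathrm{KL}(\Prob_0\|\Prob_\alpha)\ge1/8$. By Lemma~\ref{lem:kl}, the algorithm's cost $C$ satisfies
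\[
C\ge\frac{m2^D|\cA|}{32\theta^2}\ge\frac{c|\cA|K^2T^3}{\eps^2}.
\]

In the discounted model, replace $T$ by $H$ in the construction. The value is then $H/2+b\max_\alpha\bar z_\alpha$, where
\[
b=\frac{\gamma^D}2\sum_{j\ge0}\gamma^j(1-\gamma^j)=\frac{\gamma^{D+1}H}{2(1+\gamma)}\ge\frac H{48},
\]
because $\gamma^D\ge1-D/H\ge1/2$ and $\gamma\ge5/6$. The rest of the argument is unchanged.

\textbf{Part (b).} Let $C_0$ be the preprocessing cost and $C$ the cost during the episode. We may assume that $C$ is finite. Divide $\cX_0$ into $R\ge10(C_0+C+T)$ equal intervals, and take $x_0\in\cX_0$. Each pair of an interval and an action plays its own gamble, and otherwise moves to a uniform point of $\cX_0$. Independently in each interval, one uniformly chosen \emph{correct} action has parameter $\theta$ and the others have parameter $0$. Probabilities below include this random choice of model.

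Fix $1\le t\le T/2$. Let $F_t$ be the event that $x_t\in\cX_0$ and that its interval has been neither visited nor probed before $x_t$ is revealed. Then
\[
\Prob(F_t)\ge(1-1/T)^t-(C_0+C+T)/R\ge2/5.
\]
Given $F_t$ and the history, the correct action and the gambles of this interval still have their prior law. They are independent of all other intervals, which we may therefore treat as internal randomness of the algorithm.

Let $C_t$ be the number of probes made between seeing $x_t$ and choosing $a_t$, and put $\bar C=m|\cA|/(32\theta^2)$. Consider the procedure that imitates this decision but gives up rather than exceed $\bar C$ probes. Apply Lemma~\ref{lem:kl} to the $|\cA|$ gambles of the interval. By Pinsker's and Jensen's inequalities, the procedure outputs the correct action with probability at most
\[
\frac1{|\cA|}\sum_\alpha\Big\{\Prob_0(\text{output }\alpha)+\sqrt{\mathrm{KL}(\Prob_0\|\Prob_\alpha)/2}\Big\}
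\le\frac1{|\cA|}+\sqrt{\frac{2\theta^2\bar C}{m|\cA|}}\le\frac34.
\]
Hence
\[
\Prob(F_t,\ a_t\text{ incorrect})+\Prob(C_t>\bar C)\ge\Prob(F_t)/4\ge1/10.
\]
Let $W$ count the incorrect actions taken in $\cX_0$ at times $1\le t\le T/2$. There are at least $T/3$ such times. Summing over them and using Markov's inequality gives $\E[W]+C/\bar C\ge T/30$.

On $\mathcal C$, the bias of an incorrect action is at least $\theta/2$ below that of the correct one. Each action counted by $W$ therefore has
\[
V_t^*(x_t)-Q_t^*(x_t,a_t)\ge\frac1T\cdot\frac\theta4\cdot(T-t-1)\ge\frac\theta{12}.
\]
In every model, the shortfall in expected return is the expected sum of these nonnegative gaps over all times. If $C\le\bar CT/60$, then $\E[W]\ge T/60$, and the shortfall averaged over models is at least
\[
\frac\theta{12}\Big(\frac T{60}-\frac T{120}\Big)=\frac{\theta T}{1440}>\eps.
\]
This contradicts correctness. Thus $C>\bar CT/60\ge c|\cA|KT^4/\eps^2$.
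\end{proof}

\end{document}
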